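\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\widehat{\mathcal{I}}}
\newcommand{\fK}{\mathbb{K}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\texttt{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Logarithmic Regret for Online Control with Exp-Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
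\maketitle

\begin{abstract}
We consider online control of a known linear dynamical system with i.i.d.\ noise and adversarially chosen costs. Agarwal, Hazan and Singh obtained $O(\log^7T)$ regret for strongly convex costs, and asked whether poly-logarithmic regret is possible for exp-concave costs.

The answer depends on the smoothness of the noise. If the noise has finite Fisher information, an efficient algorithm attains the optimal regret $O(\log T)$ for all Lipschitz exp-concave costs. For noise on four points, every algorithm can be forced to suffer regret $\Omega(T^{1/3})$. In general, for Fisher information $\I$, the minimax regret is $\min\{\sqrt{\I},T^{1/3}\}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

In online convex optimization, logarithmic regret does not require strong convexity. It is enough that the losses be exp-concave, that is, curved along their gradients \cite{hak}. On a bounded domain this class contains the logistic loss, least squares with a rank-deficient design, and the square of any nonnegative convex function. Such costs are natural in control. They appear when only a few changing outputs are tracked, or when the state is charged only for its squared distance from a convex safe region.

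Fast rates in online control have nevertheless relied on strong convexity. Agarwal, Hazan and Singh \cite{ahs} proved a regret bound of $O(\log^7T)$ for strongly convex costs and stochastic noise, and left the exp-concave case open. Later work lowered the power of the logarithm and admitted adversarial noise, still for strongly convex costs. The obstacle is that a change of policy leaves a transient in the state. Strong convexity pays for transients in every direction, while exp-concavity supplies curvature in a single direction per round.

In this paper we show that smooth noise supplies the missing curvature, and that without some smoothness the regret is polynomial.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Noise (bounded) & Costs & Regret\\
\hline\hline
\cite{abhks,xu} & adversarial & convex & $\tilde O(\sqrt T)$\\ \hline
\cite{ahs} & i.i.d. & strongly convex & $O(\log^7T)$\\ \hline
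\cite{fs} & adversarial & fixed, strongly convex quadratic & $O(\log^3T)$\\ \hline
\cite{sim} & adversarial & strongly convex & $\mathrm{poly}(\log T)$\\ \hline
\cite{xu} & adversarial & strongly convex & $O(\log T)$, by covering\\ \hline
{\bf here} & i.i.d., finite Fisher information & {\bf exp-concave} & $O(\log T)$, efficient\\ \hline
\end{tabular}
\end{center}

\subsection{Our Results}

The state evolves as
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
where $u_t$ is the control and $w_t$ is the noise. The learner pays $c_t(x_t,u_t)$ and is compared with the best strongly stable linear controller. For exp-concave costs, one algorithm gives all of the upper bounds below. The lower bounds hold for every algorithm.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Noise (bounded, i.i.d.) & Upper bound & Lower bound\\
\hline\hline
Fisher information at most $\I$ & $O(\min\{\sqrt{\I\log\I},T^{1/3}\}\log T)$ & $\Omega(\min\{\sqrt\I,T^{1/3}\}+\log T)$\\ \hline
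centered log-concave, e.g.\ uniform & $O(\log^2T\sqrt{\log\log T})$ & \\ \hline
arbitrary & $O(T^{1/3}\log T)$ & $\Omega(T^{1/3})$\\ \hline
\end{tabular}
\end{center}

The upper bounds do not need the diagonalizability assumption of \cite{ahs}. If the noise assumption and the comparator class of \cite{ahs} are both kept, and only strong convexity is relaxed to exp-concavity, we prove a lower bound of $\Omega(T^{1/5})$. An additional hypothesis is therefore unavoidable.

The upper bounds rest on two lemmas. The first concerns the expected cost as a function of the matrix that maps past noise to the current state and control. Let $\Gamma$ be its gradient. Exp-concavity gives curvature $(\tr\Gamma^\top\Delta)^2$ in a direction $\Delta$. We show that under smooth noise the curvature controls every row of $\Gamma^\top\Delta$ as well, and this pays for the transients. The second lemma removes the dependence on the length of the memory. It fits a stable linear system to the current response, and the fit lets us regularize long lags with exponentially growing weights.

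\subsection{Related Work}

Online control with changing costs was studied for quadratic costs in \cite{cohen}, and for convex costs in \cite{abhks} through online learning with memory \cite{anava}. The closest work to ours is \cite{ahs}, whose model and notion of regret we use. Its guarantee was extended to partial observation \cite{ssh}, adversarial noise \cite{fs,sim} and unbounded noise \cite{ito}. Xu \cite{xu} obtains $O(d_xd_u\log T)$ regret by aggregating over a finite cover of the feedback gains. All of these fast rates assume strongly convex costs. Several allow adversarial noise, which we do not.

Exp-concavity appears in \cite{fs,sim} as a property of surrogate losses derived from strongly convex costs. Simchowitz \cite{sim} also shows that, for exp-concave losses, analyses based on Euclidean movement cannot beat $T^{1/3}$, and that online Newton step attains this rate. Our exponent $1/3$ comes from the same trade-off; see also \cite{chen}. What is new in our lower bound is that it applies to every controller, under i.i.d.\ noise.

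We use several known tools. Policies are parametrized by their closed-loop responses, as in system level synthesis \cite{sls}. The update is a form of follow-the-approximate-leader \cite{hak}, with a one-sided matrix preconditioner reminiscent of Shampoo \cite{shampoo}. A different reduction from control to learning with delays appears in \cite{fs}. Fitting a stable system by a Lyapunov change of variables follows \cite{lacy}. The growth bound for rational functions in Appendix~\ref{app:fit} is a classical Bernstein--Walsh argument \cite{walsh}; see \cite{zarouf} for related inequalities.

\section{Problem Setting}

The matrices $A,B$ in \eqref{eq:lds} are known, and $x_1=0$. The costs $c_1,\dots,c_T$, with $T\ge3$, are fixed in advance. In round $t$ the learner sees $x_t\in\R^{d_x}$, chooses $u_t\in\R^{d_u}$, and then learns $c_t$. The cost of an algorithm $\mathcal A$ is
\[
J_T(\mathcal A)=\E\Big[\sum_{t=1}^Tc_t(x_t,u_t)\Big],
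\]
and $J_T(K)$ denotes the cost of the controller $u_t=-Kx_t$.

\begin{definition}[Strong Stability \cite{cohen}]
Let $\kappa\ge1$ and $\gamma\in(0,1)$. A matrix $K$ is $(\kappa,\gamma)$-strongly stable if $\|K\|\le\kappa$ and $A-BK=VLV^{-1}$ for complex matrices with $\|L\|\le1-\gamma$ and $\|V\|,\|V^{-1}\|\le\kappa$. It is diagonal strongly stable \cite{ahs} if $L$ can be taken diagonal.
\end{definition}

\paragraph{Assumptions.} The learner is given one $(\kappa,\gamma)$-strongly stable matrix $\fK$. As in \cite{ahs}, it can compute expectations under the noise law. Section~\ref{sec:analysis} shows that sampling suffices.

\begin{assumption}\label{a:cost}
Each $c_t$ is convex. On the ball of radius $D=4\kappa^5W/\gamma$ about the origin, with $W$ as below, it is $G$-Lipschitz and $\alpha$-exp-concave, meaning that $e^{-\alpha c_t}$ is concave.
\end{assumption}

\begin{assumption}\label{a:noise}
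The $w_t$ are i.i.d.\ with $\|w_t\|\le W$. For some $\I\in[2,\infty]$ their law is $\I$-smooth. For finite $\I$ this means that it has a density $q$ with
\[
\int\Big(\sqrt{q(w+y)}-\sqrt{q(w)}\Big)^2dw\le\frac{\I\,\|y\|^2}{4W^2}\qquad\text{for all }y.
\]
Every law is $\infty$-smooth.
\end{assumption}

The costs need not be differentiable. Smoothness of the noise is the integrated form of the bound $\I/W^2$ on the Fisher information matrix $4\int\nabla\sqrt q\,(\nabla\sqrt q)^\top$. Hellinger distance does not increase under convolution. Hence $\I$ is finite whenever the noise has an independent additive component with finite Fisher information.

\paragraph{Regret Formulation.} With $\K$ the set of all $(\kappa,\gamma)$-strongly stable matrices,
\[
\Reg=J_T(\mathcal A)-\inf_{K\in\K}J_T(K).
\]

\section{Preliminaries}

\paragraph{Notation.} Let $z_t=(x_t,u_t)\in\R^n$, where $n=d_x+d_u$. Let $\rho=1-\gamma$, and $w_t=0$ for $t\le0$. For matrices, $\|\cdot\|$ is the operator norm, $\ip XY=\tr X^\top Y$, and $\|Y\|_Q^2=\tr Y^\top QY$. The letter $C$ stands for quantities bounded by a fixed polynomial in $\kappa$, $1/\gamma$ and $n$.

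In the algorithm and in the proofs of the upper bounds we take $G=W=1$. This is arranged by dividing states and controls by $W$ and costs by $GW$, which replaces $\alpha$ by $\alpha GW$ and leaves $\I$ unchanged. Set
\[
H=\Big\lceil\frac{24d_x+\log T}{\gamma}\Big\rceil,\qquad
\theta=1+\frac{\gamma}{8d_x},\qquad
\lambda=\frac{9d_x}{\gamma},\qquad
S=\mathrm{diag}\big(I_{d_x},\theta I_{d_x},\dots,\theta^{H-1}I_{d_x}\big).
\]
Then $\theta\rho\le1-\gamma/2$, $\sum_{i\ge0}\theta^{-i}\le\lambda$, $\theta^{2H}\ge e^3$ and $\rho^H\le1/T$.

\subsection{Reference Policy Class}

A \emph{response} is a matrix $Z=(Z^{[0]},\dots,Z^{[H-1]})\in\R^{n\times Hd_x}$. Its block $Z^{[i]}\in\R^{n\times d_x}$ describes the effect of $w_{t-1-i}$ on $z_t$. Let
\[
\Z=\{Z:\|Z^{[i]}\|\le2\kappa^3\rho^i\text{ for all }i\}.
\]
For $Z\in\Z$ and $\omega=(\omega_0,\dots,\omega_{H-1})\in\R^{Hd_x}$,
\begin{equation}\label{eq:size}
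\|Z\omega\|\le\tfrac D2\max_i\|\omega_i\|,\qquad\|ZS\|_F\le C.
\end{equation}

\begin{definition}[Feasible Responses]
The convex set $\M$ consists of those $M\in\Z$ whose blocks $M^{[i]}=\binom{X^{[i]}}{U^{[i]}}$ satisfy
\[
X^{[0]}=I,\qquad X^{[i+1]}=AX^{[i]}+BU^{[i]}\quad(0\le i<H),\qquad\|X^{[H]}\|\le\kappa^2\rho^H.
\]
The case $i=H-1$ of the recursion defines $X^{[H]}$.
\end{definition}

The response of $K\in\K$ has blocks $Z_K^{[i]}=\binom{I}{-K}(A-BK)^i$. Since $\|(A-BK)^i\|\le\kappa^2\rho^i$, we have $Z_K\in\M$.

\subsection{Evolution of State}

Let $M_1,M_2,\ldots\in\M$, and put $M_t=M_1$ for $t\le0$. The disturbance $w_{t-1}$ is first available in round $t$, and we treat it according to $M_t$ from then on. That is, we play the disturbance-action control
\begin{equation}\label{eq:play}
u_t=-\fK x_t+\sum_{i=0}^{H-1}\big(U_{t-i}^{[i]}+\fK X_{t-i}^{[i]}\big)w_{t-1-i}.
\end{equation}
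Extend each $M\in\M$ by $M^{[H+j]}=\binom{I}{-\fK}(A-B\fK)^jX^{[H]}$ for $j\ge0$. The recursion for $X^{[i]}$ then holds for all $i$, and $U^{[i]}+\fK X^{[i]}=0$ for $i\ge H$. Induction on $t$ gives
\begin{equation}\label{eq:state}
z_t=\sum_{i\ge0}M_{t-i}^{[i]}w_{t-1-i},\qquad\text{where }\|M_{t-i}^{[i]}\|\le2\kappa^5\rho^i.
\end{equation}
In particular $\|z_t\|\le D/2$. The \emph{realized response} in round $t$ is
\[
Z_t=\big(M_t^{[0]},M_{t-1}^{[1]},\dots,M_{t-H+1}^{[H-1]}\big)\in\Z.
\]

\subsection{Surrogate Cost}

\begin{definition}[Surrogate Cost]
Let $\omega$ consist of $H$ independent copies of the noise, and let $g_t(z)$ be the subgradient of $c_t$ at $z$ of least norm. For $Z\in\Z$, define
\[
f_t(Z)=\E\,c_t(Z\omega),\qquad\nabla f_t(Z)=\E\big[g_t(Z\omega)\,\omega^\top\big].
\]
\end{definition}

By \eqref{eq:size}, every such gradient $\Gamma$ satisfies
\begin{equation}\label{eq:grad}
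\|\Gamma^{[i]}\|_F\le1,\qquad\tr(\Gamma S^{-1}\Gamma^\top)\le\lambda,\qquad|\ip{\Gamma}{Y-Y'}|\le D\quad\text{for }Y,Y'\in\Z.
\end{equation}

\subsection{Fitting a Stable System}

\begin{definition}[Fit]\label{d:fit}
Given $Z\in\Z$ and an $n\times n$ matrix $Q\succeq0$, let the $d_x\times d_x$ matrices $(P,N)$ solve the convex program
\[
\min\ \sum_{i=0}^{H-2}\big\|Z^{[i+1]}P-Z^{[i]}N\big\|_Q^2\quad\text{subject to}\quad
\kappa^{-2}I\preceq P\preceq\kappa^2I,\quad
\begin{pmatrix}\rho^2P&N\\N^\top&P\end{pmatrix}\succeq0.
\]
Then $\Fit(Z,Q)$ is the response with blocks $Z^{[0]}(NP^{-1})^i$.
\end{definition}

\section{Algorithm \& Statement of Results}

The method is Algorithm~\ref{alg}. In each round it solves two convex programs of size $\mathrm{poly}(n,1/\gamma,\log T)$, which we treat as solved exactly.

\begin{algorithm}[t]
\caption{Online Control with Exp-Concave Costs}\label{alg}
\begin{algorithmic}[1]
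\STATE \textbf{Input:} $T,\kappa,\gamma,\fK,\alpha,\I$.
\STATE Set $\Ih=\min\{\I,\,2T^{2/3}/\log T\}$, $\alpha_0=\min\{\alpha,\,1/(2D)\}$, and
\[
a=\frac{\alpha_0}8,\qquad\mu=\frac{\alpha_0}{288\,d_x\lambda\Ih},\qquad\nu=\frac{\gamma^2\mu}{144\,\kappa^{12}}.
\]
\STATE Set $M_1=\argmin_{M\in\M}\|MS\|_F^2$.
\FOR{$t=1,\dots,T$}
\STATE Play \eqref{eq:play}. Observe $c_t$ and $x_{t+1}$, and recover $w_t$ from \eqref{eq:lds}.
\STATE Compute $\Gamma_t=\nabla f_t(Z_t)$, $\ Q_t=\Gamma_tS^{-1}\Gamma_t^\top$ and $\Psi_t=\Fit(Z_t,Q_t)$.
\STATE Define $\ell_t(M)=\ip{\Gamma_t}{M-Z_t}+a\ip{\Gamma_t}{M-Z_t}^2+\nu\|(M-\Psi_t)S\|_{Q_t}^2$.
\STATE Set $M_{t+1}=\argmin_{M\in\M}\big\{\nu\lambda\|MS\|_F^2+\sum_{s\le t}\ell_s(M)\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Upper Bounds.}

\begin{theorem}[Main]\label{t:main}
Under Assumptions~\ref{a:cost} and~\ref{a:noise}, Algorithm~\ref{alg} satisfies
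\[
\Reg\le C\Big(GW+\frac1\alpha\Big)\min\Big\{\sqrt{\I\log\I},\ T^{1/3}\Big\}\log T.
\]
In particular, the regret is $O(\log T)$ for every bounded noise law with finite Fisher information.
\end{theorem}

Uniform and truncated Gaussian noise have infinite Fisher information, because their densities jump. They are covered at a small extra cost.

\begin{corollary}[Log-Concave Noise]\label{c:lc}
Let Assumption~\ref{a:cost} hold. Suppose the noise is bounded by $W$ and has a log-concave density $q$, with $q\ge e^{-L_0}\sup q$ on the ball of radius $r$ about the origin. Then the bound of Theorem~\ref{t:main} holds with the input $\I=c_1(H(L_0+2d_x)W/r)^2$, where $c_1$ is an absolute constant. Thus the regret is $O(\log^2T\sqrt{\log\log T})$ for every zero-mean log-concave density with bounded support.
\end{corollary}

A $G$-Lipschitz cost that is strongly convex with modulus $\alpha G^2$ is $\alpha$-exp-concave. For such costs no density is needed, so the setting of \cite{ahs} is included as a by-product.

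\begin{corollary}[Strongly Convex Costs]\label{c:sc}
Suppose the costs in Assumption~\ref{a:cost} are $\alpha G^2$-strongly convex, and the noise is bounded by $W$ with covariance at least $\sigma^2I$. Then the bound of Theorem~\ref{t:main} holds with the input $\I=2W^2/\sigma^2$.
\end{corollary}

The following two lemmas are the core of the analysis. The first takes the place of the strong convexity lemma of \cite{ahs}, and is proved in Section~\ref{sec:curv}.

\begin{lemma}[Curvature]\label{l:curv}
Assume the hypotheses of Theorem~\ref{t:main} or of either corollary. Let $Z,Z'\in\Z$, $\Delta=Z'-Z$, $\Gamma=\nabla f_t(Z)$ and $Q=\Gamma S^{-1}\Gamma^\top$. Then
\begin{equation}\label{eq:curv}
f_t(Z')\ge f_t(Z)+\ip\Gamma\Delta+a\ip\Gamma\Delta^2+\mu\|\Delta\|_Q^2-\epsilon,
\end{equation}
where $\epsilon=0$ if $\Ih=\I$, and $\epsilon=C/\Ih$ otherwise.
\end{lemma}

The second is proved in Appendix~\ref{app:fit}. The growing weights $S$ appear only on the left side of its inequality.

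\begin{lemma}[Fit]\label{l:fit}
Let $\Psi=\Fit(Z,Q)$. Then $\|\Psi S\|_F\le C$, and for every $K\in\K$,
\[
\|(Z_K-\Psi)S\|_Q\le\frac{12\kappa^6}{\gamma}\,\|Z_K-Z\|_Q.
\]
\end{lemma}

\paragraph{Lower Bounds.}

\begin{theorem}\label{t:lower}
Let $d_x=3$, $d_u=1$, $A=0$, $B=e_3$, $W=2$, $\kappa=1$ and $\gamma=1/2$. There are absolute constants $\alpha,G,c,\I_0,T_0>0$ with the following property. For each $\I\in[\I_0,\infty]$ there is a noise law satisfying Assumption~\ref{a:noise}, with mean zero and covariance at least $I$, such that for every $T\ge T_0$ and every (possibly randomized) algorithm:
\begin{enumerate}
\item Some cost sequence satisfying Assumption~\ref{a:cost} gives $\Reg\ge c\,(\min\{\sqrt\I,T^{1/3}\}+\log T)$.
\item If $\I=\infty$, some such sequence gives regret at least $c\,T^{1/5}$ against the diagonal strongly stable controllers alone.
\end{enumerate}
\end{theorem}

\section{Reduction to the Surrogate Costs}

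\begin{lemma}\label{l:red}
If $M_1,\dots,M_T\in\M$ do not depend on the realized noise, then the controller \eqref{eq:play} satisfies, for every $K\in\K$,
\[
J_T(\mathcal A)-J_T(K)\le\sum_{t=1}^T\big(f_t(Z_t)-f_t(Z_K)\big)+\frac{4D}\gamma.
\]
\end{lemma}

\begin{proof}
Let $k=\min\{t-1,H\}$, and couple $\omega_i=w_{t-1-i}$ for $i<k$. By \eqref{eq:state}, the first $k$ terms of $z_t$ and $Z_t\omega$ agree, so $\|z_t-Z_t\omega\|\le D\rho^k$. Hence $|\E c_t(z_t)-f_t(Z_t)|\le D\rho^k$. These errors sum to at most $D(1/\gamma+1)\le 2D/\gamma$. The trajectory of $K$ is $\sum_{i\ge0}\binom{I}{-K}(A-BK)^iw_{t-1-i}$, and the same estimate applies to it.
\end{proof}

The iterates of Algorithm~\ref{alg} depend only on the costs and the noise law, so the lemma applies to them.

\section{Analysis of the Update}\label{sec:analysis}

\begin{theorem}\label{t:ftl}
Let $K\in\K$. Suppose that in each round \eqref{eq:curv} holds for $Z=Z_t$, $Z'=Z_K$ and $\Gamma=\Gamma_t$, with error $\epsilon_t$. Then
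\[
\sum_{t=1}^T\big(f_t(Z_t)-f_t(Z_K)\big)\le\frac C{\alpha_0}\sqrt{\Ih\log\Ih}\,\log T+\sum_{t=1}^T\epsilon_t.
\]
\end{theorem}

We use throughout that $2\le\Ih\le T^2$, $\nu<a\le1$ and $a/\nu\le C\Ih$. Define
\[
\Lambda_t=\lambda I+\sum_{s\le t}Q_s,\qquad q_t=\tr(\Lambda_t^{-1}Q_t),\qquad
\|Y\|_t^2=a\sum_{s\le t}\ip{\Gamma_s}Y^2+\nu\|YS\|_{\Lambda_t}^2.
\]
The last expression is the quadratic part of the objective that defines $M_{t+1}$. Let $\|\cdot\|_{t,*}$ be the dual norm.

For matrices $0\prec P_0\preceq P_1\preceq\cdots$, the inequality $1-x\le-\log x$, applied to eigenvalues, gives the usual potential bound
\begin{equation}\label{eq:logdet}
\sum_{t=1}^T\tr\big(P_t^{-1}(P_t-P_{t-1})\big)\le\log\frac{\det P_T}{\det P_0}.
\end{equation}
Since $Q_t\preceq\lambda I$, it follows that
\begin{equation}\label{eq:q}
\sum_{t=1}^Tq_t\le n\log(1+T).
\end{equation}
Let $\Gamma^{[\ge j]}$ be $\Gamma$ with the blocks $i<j$ set to zero. For any $\Lambda\succ0$, Cauchy--Schwarz gives
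\begin{equation}\label{eq:tail}
\ip{\Gamma_t^{[\ge j]}}Y^2=\ip{\Lambda^{-1/2}\Gamma_t^{[\ge j]}S^{-1}}{\Lambda^{1/2}YS}^2\le\theta^{-j}\tr(\Lambda^{-1}Q_t)\,\|YS\|_\Lambda^2.
\end{equation}

\begin{lemma}[Movement]\label{l:move}
Let $m_t=\|M_{t+1}-M_t\|_t$. Then $\sum_{t\le T}m_t^2\le Ca^{-1}\log\Ih\,\log T$.
\end{lemma}

\begin{proof}
Put $Y=M_{t+1}-M_t$. Adding the first-order optimality conditions of $M_t$ and $M_{t+1}$ gives $2m_t^2\le-\ip{\nabla\ell_t(M_t)}Y$. We have
\[
\ip{\nabla\ell_t(M_t)}Y=\big(1+2a\ip{\Gamma_t}{M_t-Z_t}\big)\ip{\Gamma_t}Y+2\nu\ip{Q_t(M_t-\Psi_t)S}{YS}.
\]
By \eqref{eq:grad}, the first term is at most $2\|\Gamma_t\|_{t,*}m_t$ in absolute value. By \eqref{eq:size} and Lemma~\ref{l:fit}, $\|(M_t-\Psi_t)S\|_{Q_t}\le C$. Since $Q_t\preceq q_t\Lambda_t$, the second term is at most $C\sqrt{\nu q_t}\,m_t$ in absolute value. Therefore
\begin{equation}\label{eq:m}
m_t\le\|\Gamma_t\|_{t,*}+C\sqrt{\nu q_t}.
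\end{equation}

Let $h=\lceil\log(na/\nu)/\log\theta\rceil$, so that $na\theta^{-h}\le\nu$ and $h\le C\log\Ih$. Split $\Gamma_t=\Gamma_t'+\Gamma_t''$ with $\Gamma_t''=\Gamma_t^{[\ge h]}$. By \eqref{eq:tail} with $\Lambda=\Lambda_t$,
\[
\|\Gamma_t''\|_{t,*}^2\le\theta^{-h}q_t/\nu\le q_t/a.
\]
Next take $\Lambda=Q_s+\delta I$ in \eqref{eq:tail} and let $\delta\to0$. For every $Y$ this gives $a\ip{\Gamma_s''}Y^2\le na\theta^{-h}\|YS\|_{Q_s}^2\le\nu\|YS\|_{Q_s}^2$. Consequently
\[
\nu\lambda\|Y\|_F^2+a\sum_{s\le t}\ip{\Gamma_s'}Y^2\le2\|Y\|_t^2.
\]
Apply \eqref{eq:logdet} to the quadratic forms on the left, restricted to the first $h'=\min\{h,H\}$ blocks. This space has dimension $nd_xh'$, and $\|\Gamma_s'\|_F^2\le h'$. Bounding the determinant through the trace, we obtain
\[
\sum_{t=1}^T\|\Gamma_t'\|_{t,*}^2\le\frac{2nd_xh}{a}\log\Big(1+\frac{aT}\nu\Big)\le\frac Ca\log\Ih\,\log T.
\]
Substitute the two bounds into \eqref{eq:m} and use \eqref{eq:q}.
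\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ftl}]
By Lemma~\ref{l:fit} and the choice of $\nu$, we have $\nu\|(Z_K-\Psi_t)S\|_{Q_t}^2\le\mu\|Z_K-Z_t\|_{Q_t}^2$. So \eqref{eq:curv} yields
\[
f_t(Z_t)-f_t(Z_K)\le-\ell_t(Z_K)+\epsilon_t.
\]
The be-the-leader inequality \cite{kv}, which follows by induction on $T$, states that
\[
\sum_t\ell_t(M_{t+1})\le\nu\lambda\|Z_KS\|_F^2+\sum_t\ell_t(Z_K).
\]
Dropping the nonnegative terms of $\ell_t(M_{t+1})$, we get
\begin{equation}\label{eq:btl}
\sum_t\big(f_t(Z_t)-f_t(Z_K)\big)\le C+\sum_t\epsilon_t+\sum_t\ip{\Gamma_t}{Z_t-M_{t+1}}.
\end{equation}
Block $i$ of $M_{t+1}-Z_t$ equals $\sum_{j=0}^i(M_{t-j+1}-M_{t-j})^{[i]}$. For $j<t$ we have $\Lambda_t\preceq\Lambda_{t-j}+j\lambda I\preceq(j+1)\Lambda_{t-j}$. Hence \eqref{eq:tail}, with $\Lambda=\Lambda_{t-j}$, gives
\[
|\ip{\Gamma_t}{M_{t+1}-Z_t}|=\Big|\sum_{j=0}^{t-1}\ip{\Gamma_t^{[\ge j]}}{M_{t-j+1}-M_{t-j}}\Big|
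\le\sum_{j=0}^{t-1}\theta^{-j/2}\sqrt{\frac{(j+1)q_t}\nu}\;m_{t-j}.
\]
Sum over $t$ and apply Cauchy--Schwarz for each $j$. As $\sum_j\theta^{-j/2}\sqrt{j+1}\le C$, the last sum in \eqref{eq:btl} is at most
\[
\frac C{\sqrt\nu}\Big(\sum_tq_t\Big)^{1/2}\Big(\sum_tm_t^2\Big)^{1/2}\le C\sqrt{\frac{\log\Ih}{a\nu}}\,\log T\le\frac C{\alpha_0}\sqrt{\Ih\log\Ih}\,\log T.\qedhere
\]
\end{proof}

\paragraph{From Surrogate Regret to Control Regret.}

\begin{proof}[Proof of Theorem~\ref{t:main} and Corollaries~\ref{c:lc} and~\ref{c:sc}]
Combine Lemma~\ref{l:curv}, Theorem~\ref{t:ftl} and Lemma~\ref{l:red}. Let $\I_T=2T^{2/3}/\log T$, so that $\I_T\log\I_T=\Theta(T^{2/3})$. If $\I\le\I_T$, then $\Ih=\I$ and the errors vanish. Otherwise $\Ih=\I_T$, and the errors sum to at most $CT^{1/3}\log T$. In both cases
\[
\Reg\le C\alpha_0^{-1}\min\{\sqrt{\I\log\I},T^{1/3}\}\log T.
\]
Finally use $\alpha_0^{-1}\le\alpha^{-1}+2D$ and undo the normalization.
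\end{proof}

\paragraph{Sampled Gradients.} Suppose $\Gamma_t$ is replaced by the average of $HT^2$ simulated copies of $g_t(Z_t\omega)\omega^\top$. The bounds \eqref{eq:grad} still hold, and the iterates remain independent of the realized noise. The estimate has expected Frobenius error at most $1/T$, which adds at most $C/T$ to $\E\epsilon_t$. The regret bounds are therefore unchanged.

\section{Proof of the Curvature Lemma}\label{sec:curv}

Fix $t,Z,Z'$. Write $g(\omega)=g_t(Z\omega)$ and
\[
\Phi(\omega)=c_t(Z\omega),\qquad\Xi(\omega)=c_t(Z'\omega)-c_t(Z\omega),\qquad\psi(\omega)=g(\omega)^\top\Delta\omega,\qquad b=\Xi-\psi\ge0.
\]
The quantity to be bounded from below is $\beta=\E b=f_t(Z')-f_t(Z)-\ip\Gamma\Delta$.

By \eqref{eq:size}, $|\Xi|,|\psi|\le D\le1/(2\alpha_0)$ almost surely. Since $e^{-\alpha_0c_t}$ is concave, $e^{-\alpha_0\Xi}\le1-\alpha_0\psi$. For $|x|\le1/2$ we have $e^{-x}\ge1-x+x^2/4$ and $-\log(1-x)\ge x+x^2/4$. The first gives $b\ge\alpha_0\Xi^2/4$, and the second gives $b\ge\alpha_0\psi^2/4$. Thus
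\begin{equation}\label{eq:exp}
\beta\ge2a\ip\Gamma\Delta^2,\qquad\E\,\Xi^2\le4\beta/\alpha_0,\qquad\alpha_0\beta\le1.
\end{equation}
The properties of the noise enter through the next statement.

\begin{lemma}\label{l:col}
Under the hypotheses of Lemma~\ref{l:curv}, if $\I<\infty$, then every column $\Gamma e_k$ of $\Gamma$ satisfies
\[
\|\Delta^\top\Gamma e_k\|\le12\sqrt{\I\beta/\alpha_0}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:curv}]
If $\Ih=\I$, Lemma~\ref{l:col} gives
\[
\|\Delta\|_Q^2=\sum_i\theta^{-i}\|\Delta^\top\Gamma^{[i]}\|_F^2\le\frac{144\,d_x\lambda\I\beta}{\alpha_0}=\frac\beta{2\mu}.
\]
Together with the first inequality of \eqref{eq:exp}, this is \eqref{eq:curv} with $\epsilon=0$. Otherwise use \eqref{eq:exp} and the bound $\mu\|\Delta\|_Q^2\le\mu\lambda\|\Delta\|_F^2\le C/\Ih$.
\end{proof}

We prove Lemma~\ref{l:col} here for strongly convex costs and for smooth noise. The log-concave case is in Appendix~\ref{app:lc}.

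\subsection{Proof of Lemma~\ref{l:col}: strongly convex costs}

After normalization, the modulus of strong convexity is $\alpha\ge\alpha_0$ and the covariance of $\omega$ is at least $(2/\I)I$. Since $\|\Gamma e_k\|\le1$,
\[
\beta\ge\frac{\alpha_0}2\,\E\|\Delta\omega\|^2\ge\frac{\alpha_0}\I\|\Delta\|_F^2\ge\frac{\alpha_0}\I\|\Delta^\top\Gamma e_k\|^2.
\]

\subsection{Proof of Lemma~\ref{l:col}: smooth noise}

For a unit vector $v$ we have $v^\top\Delta^\top\Gamma e_k=\E[(e_k^\top\omega)\,g^\top\Delta v]$. Split $e_k^\top\omega$ into its positive and negative parts, and note that $v$ may be replaced by $-v$. It then suffices to prove
\begin{equation}\label{eq:goal}
\E[\phi\,g^\top\Delta v]\le6\sqrt{\I\beta/\alpha_0}\qquad\text{for }\phi(\omega)=\min\{1,(\pm e_k^\top\omega)_+\}\text{ and all unit }v.
\end{equation}

\paragraph{A pointwise inequality.} Let $\sd(\omega,\xi)=\Phi(\omega+\xi)-2\Phi(\omega)+\Phi(\omega-\xi)\ge0$. The subgradient inequality at $Z\omega$ gives
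\begin{align*}
c_t(Z'(\omega+\xi))&\ge\Phi(\omega)+g(\omega)^\top\Delta(\omega+\xi)+g(\omega)^\top Z\xi,\\
\Phi(\omega-\xi)&\ge\Phi(\omega)-g(\omega)^\top Z\xi.
\end{align*}
Adding the two,
\begin{equation}\label{eq:point}
g(\omega)^\top\Delta(\omega+\xi)\le\Xi(\omega+\xi)+\sd(\omega,\xi).
\end{equation}
Fix $\tau\in(0,1]$ and take $\xi=\tau v/\sqrt\I$. Since $\psi=\Xi-b$, inequality \eqref{eq:point} becomes
\begin{equation}\label{eq:point2}
\frac\tau{\sqrt\I}\,g(\omega)^\top\Delta v\le b(\omega)+\big[\Xi(\omega+\xi)-\Xi(\omega)\big]+\sd(\omega,\xi).
\end{equation}

\paragraph{Moving the shift onto the density.} Let $p$ be the density of $\omega$. Put $p_\xi=p(\cdot-\xi)$, $\phi_\xi=\phi(\cdot-\xi)$ and $\chi=\sqrt{p_\xi}-\sqrt p$. Squared Hellinger distance is subadditive over products, so $\int\chi^2\le\tau^2/4$ by Assumption~\ref{a:noise}. As $\phi$ is $1$-Lipschitz with values in $[0,1]$,
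\[
|\phi_\xi p_\xi-\phi p|\le|p_\xi-p|+\tau p\le2|\chi|\sqrt p+\chi^2+\tau p.
\]
So for any function $F$ bounded in absolute value by $\bar F$ on the supports of $p$ and $p_\xi$,
\begin{equation}\label{eq:shift}
\E\big[\phi(\omega)\big(F(\omega+\xi)-F(\omega)\big)\big]=\int F\,(\phi_\xi p_\xi-\phi p)\le2\tau\sqrt{\E F^2}+\frac{\tau^2\bar F}4.
\end{equation}

We apply \eqref{eq:shift} twice. The blocks of $\omega\pm\xi$ have norm at most $2$, so $c_t$ is evaluated only in the ball of radius $D$.
\begin{itemize}
\item For $F=\Xi$ we may take $\bar F=2D$. By \eqref{eq:exp}, the bound is at most $4\tau\sqrt{\beta/\alpha_0}+\tau^2D/2$.
\item For $F(\omega)=\Phi(\omega)-\Phi(\omega-\xi)$, the increment in \eqref{eq:shift} is $\sd(\omega,\xi)$, and we may take $\bar F=\tau D/2$. The bound is at most $9\tau^2D/8$.
\end{itemize}
Multiply \eqref{eq:point2} by $\phi(\omega)$, take expectations, and use $2D\le1/\alpha_0$:
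\[
\frac\tau{\sqrt\I}\,\E[\phi\,g^\top\Delta v]\le\beta+4\tau\sqrt{\beta/\alpha_0}+\tau^2/\alpha_0.
\]
The choice $\tau=\sqrt{\alpha_0\beta}\le1$ gives \eqref{eq:goal}. If $\beta=0$, let $\tau\to0$ instead.\qed

\section{Proof of the Lower Bounds}

We construct exp-concave costs that charge the learner for changing its feedback gain, while a fixed gain pays almost nothing. The learner then faces the following game, which is analyzed in Appendix~\ref{app:game}.

\begin{lemma}\label{l:game}
Let $N$ be even and $\delta\in(0,1]$, with $\sqrt{\delta N}\ge12$. A player chooses real numbers $y_0,y_1,\dots,y_N$. After each $y_t$ with $t\ge1$, an adversary reveals $\varepsilon_t\in\{0,1\}$ and $\delta_t\in[-\delta,\delta]$. The adversary can ensure
\[
\sum_{t=1}^N\big(\varepsilon_t(y_{t-1}-y_t)+\delta_ty_t\big)+\Big|\sum_{t=1}^N\delta_t\Big|\ge\frac{\sqrt{\delta N}}8.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
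Superscripts in parentheses denote coordinates. The dynamics are $x_t=w_{t-1}+u_{t-1}e_3$.

\paragraph{Noise.} Let $\mathcal V=\{v\in\{\pm1\}^3:v^{(3)}=v^{(1)}v^{(2)}\}$ and $s=2\pi/\sqrt\I$. We take $\I_0$ large enough that $s\le1/20$. Let $w_t=v_t+s\eta_t$, where $v_t$ is uniform on $\mathcal V$. The vector $\eta_t$ is independent of $v_t$, and its coordinates are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. That density has Fisher information $\pi^2$, so the noise is $\I$-smooth with $W=2$. It has mean zero and covariance at least $I$.

\paragraph{Costs.} Fix $j\in\{1,3\}$ and an even $N\le T-2$. For $3\le t\le N+2$ let $c_t=(1+h_t)_+^2$, where
\[
h_t(x,u)=\max_{v\in\mathcal V}\Big\{2\big(v^{(1)}x^{(1)}+v^{(2)}x^{(2)}-2\big)+\varepsilon_t\big(|x^{(3)}-v^{(3)}|-v^{(j)}u\big)+\delta_tv^{(j)}u\Big\},
\]
with $\varepsilon_t\in\{0,1\}$ and $|\delta_t|\le\delta\le1$. In the other rounds $c_t=0$.

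The function $y\mapsto e^{-\alpha y_+^2}$ is nonincreasing and concave for $y\le(2\alpha)^{-1/2}$. The function $h_t$ is convex, and is bounded and Lipschitz on the ball of radius $D=16$. So Assumption~\ref{a:cost} holds with absolute constants $\alpha,G$. The same is true of the quadratic costs used below.

\paragraph{The learner's cost.} We may assume that $\E|u_t|<\infty$ after every cost prefix considered, since otherwise $c_t=u^2$ makes the regret infinite. Let $k_t=v_{t-1}^{(j)}u_t$. Choose $v=v_{t-1}$ in the maximum, and use
\begin{equation}\label{eq:abs}
|x_t^{(3)}-v_{t-1}^{(3)}|=|u_{t-1}+s\eta_{t-1}^{(3)}|\ge k_{t-1}+s\,v_{t-2}^{(j)}\eta_{t-1}^{(3)}.
\end{equation}
This shows that $h_t(z_t)\ge Y_t$, where
\[
Y_t=2s\big(v_{t-1}^{(1)}\eta_{t-1}^{(1)}+v_{t-1}^{(2)}\eta_{t-1}^{(2)}\big)+\varepsilon_t\big(k_{t-1}-k_t+s\,v_{t-2}^{(j)}\eta_{t-1}^{(3)}\big)+\delta_tk_t.
\]
Since $(1+h)_+^2\ge1+2h$ for all real $h$, every algorithm satisfies
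\begin{equation}\label{eq:learner}
\E c_t(z_t)\ge1+2\big(\varepsilon_t(\E k_{t-1}-\E k_t)+\delta_t\E k_t\big).
\end{equation}

\paragraph{The comparator's cost.} Consider $u_t=kx_t^{(j)}$ with $k\in\{r,3r\}$ and $0<r\le1/12$. The closed-loop matrix is $ke_3e_j^\top$. So this controller is $(1,1/2)$-strongly stable, and it is diagonal strongly stable when $j=3$. We use two settings.
\begin{itemize}
\item[(a)] $j=1$ and $r=1/12$. Then $k_t=k(1+s\,v_{t-1}^{(1)}\eta_{t-1}^{(1)})$.
\item[(b)] $j=3$ and $s=0$. Then $|u_t|\le4k/3$ by induction, and $k_t=k(1+v_{t-1}^{(3)}u_{t-1})$.
\end{itemize}
In both settings, for $t\ge2$, we have $\E k_t=k$, $k_t>s$ and $|u_t|\le1/3$. In particular \eqref{eq:abs} is an equality. Any $v\ne v_{t-1}$ lowers the first term of the maximum by at least $4(1-s)\ge3.8$, and raises the other terms by at most $2+4|u_t|\le10/3$. Hence $h_t(z_t)=Y_t$ for the comparator, and
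\begin{equation}\label{eq:comp}
\E c_t(z_t)\le1+2\delta_tk+\bar Y^2.
\end{equation}
Here $\bar Y$ is a bound on $|Y_t|$, with $\bar Y=O(s+\delta)$ in (a) and $\bar Y=O(r^2+\delta r)$ in (b).

\paragraph{Choosing the cost sequence.} For a given algorithm, the number $\E k_t$ is determined by $c_1,\dots,c_{t-1}$. We can therefore run the adversary of Lemma~\ref{l:game} against $y_t=(\E k_t-2r)/r$, with time shifted by two rounds. The result is a deterministic cost sequence. For the better of the two gains, $k\sum_t\delta_t=2r\sum_t\delta_t-r|\sum_t\delta_t|$. Subtracting \eqref{eq:comp} from \eqref{eq:learner}, the regret against this gain is at least
\[
\frac r4\sqrt{\delta N}-N\bar Y^2.
\]
Let $c_0$ be a small absolute constant.

In (a), take $\delta=c_0N^{-1/3}$, and let $N$ be the largest even integer not exceeding $\min\{T-2,(c_0/s)^3\}$. Then $s\le\delta$, and the bound is
\[
N^{1/3}\big(\sqrt{c_0}/48-O(c_0^2)\big)=\Omega\big(\min\{T^{1/3},\sqrt\I\}\big).
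\]
In (b), take $\delta=r=c_0N^{-1/5}$, and let $N$ be the largest even integer not exceeding $T-2$. The bound is $N^{1/5}(c_0^{3/2}/4-O(c_0^4))=\Omega(T^{1/5})$, which proves the second claim. In both settings $\sqrt{\delta N}\ge12$ once $T_0$ and $\I_0$ are large enough.

\paragraph{The logarithmic term.} This is the standard Bayesian argument for the square loss. Draw $p$ uniformly from $[0,1]$, then draw i.i.d.\ Bernoulli$(p)$ variables $b_t$. Let $c_t=(u-b_tx^{(1)}/4)^2$. The controller $u=px^{(1)}/4$ belongs to $\K$. In round $t\ge2$ the learner's expected excess cost over it is
\[
\E\big(u_t-px_t^{(1)}/4\big)^2\ge\frac1{16}\,\E\,\mathrm{Var}(p\mid b_1,\dots,b_{t-1})=\frac1{96(t+1)}.
\]
So some fixed sequence $(b_t)$ forces regret $\Omega(\log T)$. The larger of this bound and the bound from (a) is at least half their sum, which proves the first claim.
\end{proof}

\section{Conclusion}

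With exp-concave costs and i.i.d.\ noise, the minimax regret of online control is $\min\{\sqrt\I,T^{1/3}\}$ up to logarithmic factors. For a fixed finite bound $\I\ge\I_0$ on the Fisher information it is $\Theta(\log T)$, and an efficient algorithm attains it. We do not know whether log-concave noise also admits $O(\log T)$ regret, or whether the same rates are possible without access to the noise law. For arbitrary noise and diagonal strongly stable comparators, the exponent lies between $1/5$ and $1/3$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{l:fit}}\label{app:fit}

\paragraph{The fit is stable.} Let $(P,N)$ be feasible in Definition~\ref{d:fit}, and let $F=NP^{-1}$. By the Schur complement, the last constraint says that $FPF^\top\preceq\rho^2P$. So $\|P^{-1/2}FP^{1/2}\|\le\rho$, which implies $\|N\|\le\kappa^2$ and $\|F^i\|\le\kappa^2\rho^i$. From now on $F$ comes from the optimal pair. Then $\|\Psi^{[i]}\|\le2\kappa^5\rho^i$, and $\|\Psi S\|_F\le C$ because $\theta\rho\le1-\gamma/2$.

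\paragraph{The unweighted error.} Write $F_K=A-BK=VLV^{-1}$, and put $P_K=\mathrm{Re}(VV^*)$ and $N_K=F_KP_K$. We have $\kappa^{-2}I\preceq VV^*\preceq\kappa^2I$ and $F_KVV^*F_K^\top\preceq\rho^2VV^*$. Taking real parts shows that $(P_K,N_K)$ is feasible.

Since $Z_K^{[i+1]}P_K=Z_K^{[i]}N_K$, the objective at $(P_K,N_K)$ is at most $(2\kappa^2\|Z-Z_K\|_Q)^2$. By optimality and $\|P^{-1}\|\le\kappa^2$, the residuals $E^{[i]}=Z^{[i+1]}-Z^{[i]}F$ satisfy
\[
\Big(\sum_{i=0}^{H-2}\|E^{[i]}\|_Q^2\Big)^{1/2}\le2\kappa^4\|Z-Z_K\|_Q.
\]
Now $Z^{[i]}-\Psi^{[i]}=\sum_{j<i}E^{[j]}F^{i-1-j}$ and $\sum_i\|F^i\|\le\kappa^2/\gamma$. Young's convolution inequality gives $\|Z-\Psi\|_Q\le2\kappa^6\gamma^{-1}\|Z-Z_K\|_Q$. Hence
\[
\|Z_K-\Psi\|_Q\le3\kappa^6\gamma^{-1}\|Z_K-Z\|_Q.
\]

\paragraph{Inserting the weights.} It remains to show that $\|(Z_K-\Psi)S\|_Q\le4\|Z_K-\Psi\|_Q$. Fix a matrix position, and for all $i\ge0$ let $y_i$ be the entry of $Q^{1/2}(Z_K^{[0]}F_K^i-Z^{[0]}F^i)$ in that position. By Cramer's rule,
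\[
y(\zeta):=\sum_{i\ge0}y_i\zeta^i=\frac{p(\zeta)}{\prod_{k=1}^{2d_x}(1-\lambda_k\zeta)},\qquad\deg p<2d_x.
\]
Here the $\lambda_k$ are the eigenvalues of $F_K$ and $F$, so $|\lambda_k|\le\rho$. Factor $y=\mathcal B\,\tilde y$, where
\[
\mathcal B(\zeta)=\prod_k\frac{\zeta-\bar\lambda_k}{1-\lambda_k\zeta},\qquad\tilde y(\zeta)=\frac{p(\zeta)}{\prod_k(\zeta-\bar\lambda_k)}.
\]
On $|\zeta|=1$ we have $|\mathcal B|=1$. On $|\zeta|=\theta$, the identity $|\zeta-\bar\lambda_k|^2-|1-\lambda_k\zeta|^2=(\theta^2-1)(1-|\lambda_k|^2)$ bounds the modulus of each factor by
\[
\frac{\theta-|\lambda_k|}{1-\theta|\lambda_k|}=1+\frac{(\theta-1)(1+|\lambda_k|)}{1-\theta|\lambda_k|}\le1+\frac1{2d_x}.
\]
So $|\mathcal B|\le e$ on that circle. On $|\zeta|>\rho$, the function $\tilde y$ is a series in negative powers of $\zeta$. Its mean square on $|\zeta|=\theta$ is therefore at most its mean square on $|\zeta|=1$. By Parseval's identity, the finite quantity $\Sigma=\sum_{i\ge0}\theta^{2i}y_i^2$ satisfies
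\[
\Sigma\le e^2\sum_{i\ge0}y_i^2\le e^2\sum_{i<H}y_i^2+e^2\theta^{-2H}\Sigma.
\]
As $\theta^{2H}\ge e^3$, we get $\Sigma\le16\sum_{i<H}y_i^2$. Summing over positions completes the proof.\qed

\section{Proof of Lemma~\ref{l:col}: Log-Concave Noise}\label{app:lc}

We prove \eqref{eq:goal}, in the notation of Section~\ref{sec:curv}. A translation can move too much mass out of the support, so we contract towards an interior point instead. In this section $O(\cdot)$ hides only absolute constants. Let $N=H(L_0+2d_x)$, $\tau\in(0,1/N]$ and $\varrho=(1-\tau)^2$.

\paragraph{Comparing densities.} For $\|y\|\le r$, let $\mathcal T_y\omega=(1-\tau)\omega+\tau y$, and let $p_y$ be the density of $\mathcal T_y\omega$. Log-concavity gives
\[
p(\mathcal T_y\omega)\ge p(\omega)^{1-\tau}p(y)^\tau\ge e^{-\tau HL_0}p(\omega).
\]
The Jacobian factor is $(1-\tau)^{-Hd_x}\le e^{2\tau Hd_x}$, so $p_y\le e^{N\tau}p$.

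Now fix $y=rv/2$, and let $\tilde p$ be the density of $\varrho\omega$. With $y'=-y/(1-\tau)$ we have $\|y'\|\le r$ and $\varrho\omega=\mathcal T_y\mathcal T_{y'}\omega$. Pushing the inequality $p_{y'}\le e^{N\tau}p$ forward by $\mathcal T_y$ gives $\tilde p\le e^{N\tau}p_y\le e^{2N\tau}p$. In particular $p_y$ and $\tilde p$ are within $O(N\tau)$ of $p$ in $L^1$. Also, both $p$ and $p_y$ lie between $e^{-2N\tau}\tilde p$ and $e^{N\tau}p$, so
\begin{equation}\label{eq:dens}
|p_y-p|\le p-\tilde p+O(N\tau)\,p.
\end{equation}

\paragraph{Second differences.} We claim that
\begin{equation}\label{eq:sd}
\E\,\sd(\omega,\tau(y-\omega)),\qquad\E\,\sd(\omega,(1-\varrho)\omega),\qquad\E\,\sd(\varrho\omega,(1-\varrho)\omega)\qquad\text{are all }O(DN\tau^2).
\end{equation}
Let $\xi(\omega)$ be either $\tau(y-\omega)$ or $-(1-\varrho)\omega$. Put $\omega'=\omega+\xi(\omega)$ and $F(\omega)=\Phi(\omega)-\Phi(\omega-\xi(\omega))$. By \eqref{eq:size}, $F=O(D\tau)$ on the support of $p$. Since $\xi(\omega')=(1-O(\tau))\xi(\omega)$,
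\[
\sd(\omega,\xi(\omega))=F(\omega')-F(\omega)+O(D\tau^2).
\]
The density of $\omega'$ is $p_y$ or $\tilde p$, and $\sd$ is even in its second argument. This proves the first two bounds. For the third, note that $\sd(\varrho\omega,(1-\varrho)\omega)=\sd(\varrho\omega,(1-\varrho)\varrho\omega)+O(D\tau^2)$. Then use $\sd\ge0$, $\tilde p\le e^2p$ and the second bound.

\paragraph{Approximate homogeneity of $\Xi$.} Apply \eqref{eq:point} once from $\omega$ to $\varrho\omega$, and once from $\varrho\omega$ to $\omega$:
\[
\varrho\,\psi(\omega)\le\Xi(\varrho\omega)+\sd(\omega,(1-\varrho)\omega),\qquad
\varrho^{-1}\psi(\varrho\omega)\le\Xi(\omega)+\sd(\varrho\omega,(1-\varrho)\omega).
\]
Substituting $\psi=\Xi-b$ gives
\[
|\varrho\,\Xi(\omega)-\Xi(\varrho\omega)|\le b(\omega)+b(\varrho\omega)+\sd(\omega,(1-\varrho)\omega)+\sd(\varrho\omega,(1-\varrho)\omega).
\]
By \eqref{eq:sd} and $\tilde p\le e^2p$, the right side has expectation $O(\beta+DN\tau^2)$. With \eqref{eq:dens} this yields
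\begin{equation}\label{eq:trace}
\int|\Xi|\,|p_y-p|\le\E|\Xi(\omega)|-\E|\Xi(\varrho\omega)|+O(N\tau)\,\E|\Xi|=O\big(\beta+N\tau\,\E|\Xi|+DN\tau^2\big).
\end{equation}

\paragraph{Conclusion.} Inequality \eqref{eq:point} with $\xi=\tau(y-\omega)$ gives
\[
\tau\,g(\omega)^\top\Delta y\le b(\omega)+\Xi(\mathcal T_y\omega)-(1-\tau)\Xi(\omega)+\sd(\omega,\tau(y-\omega)).
\]
Multiply by $\phi(\omega)$ and take expectations. We have $|\phi(\mathcal T_y\omega)-\phi(\omega)|\le2\tau$, and $\E|\Xi|\le2\sqrt{\beta/\alpha_0}$ by \eqref{eq:exp}. So \eqref{eq:sd} and \eqref{eq:trace} imply
\[
\frac{\tau r}2\,\E[\phi\,g^\top\Delta v]\le O\big(\beta+N\tau\sqrt{\beta/\alpha_0}+N\tau^2/\alpha_0\big).
\]
Take $\tau=\sqrt{\alpha_0\beta}/N$, or let $\tau\to0$ if $\beta=0$. Then $\E[\phi\,g^\top\Delta v]\le O(N/r)\sqrt{\beta/\alpha_0}$. This is \eqref{eq:goal} for $\I=c_1(N/r)^2$ with a large enough absolute constant $c_1$.\qed

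\section{Proof of Lemma~\ref{l:game}}\label{app:game}

Let $R=\sqrt{\delta N}$, $\sigma_t=\sum_{i\le t}\delta_i$ and $o_t=y_t+\sigma_{t-1}/R$. The adversary sets $\varepsilon_t=1$ exactly when $y_t<y_{t-1}$. It sets $\delta_t=\delta\,\mathrm{sign}(o_t)$, with $\mathrm{sign}(0)=1$, as long as $|\sigma_{t-1}|<R/2$. Afterwards it sets $\delta_t=0$.

Then $|\sigma_t|\le R$ for all $t$, and $\sum_t\delta_t\sigma_{t-1}\le\sigma_N^2/2\le R|\sigma_N|/2$. The quantity in the lemma is therefore at least
\[
\sum_t(y_{t-1}-y_t)_++\sum_t|\delta_t|\,|o_t|+\frac{|\sigma_N|}2.
\]
If $|\sigma_N|\ge R/2$, the last term suffices. Otherwise $|\delta_t|=\delta$ in every round. If moreover $|o_t|\ge1$ for all $t>N/2$, the middle term is at least $R^2/2$, which suffices.

In the remaining case, fix $m>N/2$ with $|o_m|<1$, so that $|y_m|\le2$. We have $o_{t+1}=o_t+\delta_t/R+(y_{t+1}-y_t)$, and $\delta_t$ has the sign of $o_t$. Hence $|y_{t+1}-y_t|\ge|o_t|+\delta/R-|o_{t+1}|$. Summing, and using $o_1=y_1$,
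\[
\sum_{t=1}^{m-1}|y_{t+1}-y_t|\ge|y_1|-1+\frac R2.
\]
It follows that
\[
\sum_{t=1}^{m-1}(y_t-y_{t+1})_+=\frac12\Big(\sum_{t=1}^{m-1}|y_{t+1}-y_t|+y_1-y_m\Big)\ge\frac R4-\frac32\ge\frac R8,
\]
where the last step uses $R\ge12$.\qed

\end{document}
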